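# A short proof of the root *n* theorem for cross-validated estimates of density derivative functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Hsu, Chen and Yu (2014) estimated integrated partial derivative functionals of order $2m$ of a $d$-dimensional density, singly and as a vector, by truncating the sample characteristic function to a rectangle chosen by cross-validation. We give a short, elementary proof of their limit theorems under their own assumptions: the functionals have their usual Fourier representation, and the characteristic function decays with order $p>m+d/2$. One second moment bound, made uniform over all rectangles, allows the selected rectangle to be replaced by a fixed cube without locating any of its sides. This gives asymptotic normality for $p>2m+d$ and the published rate for $p<2m+d$. At $p=2m+d$ it improves the rate $O_p(n^{-1/2}\log^d n)$ to $O_p(n^{-1/2})$.

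**Keywords** Asymptotic normality · Cross-validation · Quadratic functional · Sample characteristic function · Sinc kernel

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors with density $f$ on $\mathbb R^d$, $d\ge1$. Fix an integer $m\ge0$. For a multi-index $r=(r_1,\dots,r_d)$ of order $|r|=r_1+\dots+r_d=2m$, let $f_r$ be the corresponding partial derivative of $f$, and put

$$\psi_r=\int f_r(x)f(x)\,dx,\qquad \boldsymbol\psi_{2m}=(\psi_{r(i)})_{1\le i\le d^{2m}}.\tag{1}$$

Here $r(1),\dots,r(d^{2m})$ are the multi-indices, with repetitions, of the $d^{2m}$ ordered partial derivatives of order $2m$. These functionals are the unknown constants in plug-in bandwidth rules for kernel density estimates.

For $d=1$, their estimation was studied by Hall and Marron (1987) and by Bickel and Ritov (1988), who obtained the information bound. Wu (1995), building on Chiu (1991), attained the bound for smooth $f$ by cutting off the sample characteristic function at a cross-validated frequency. Giné and Nickl (2008) gave a simple adaptive estimate of $\int f^2$ that needs less smoothness. It is a different estimate, tuned by Lepski's method on a finite grid, and its analysis uses an exponential inequality for $U$-statistics.

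For general $d$, Wu et al. (2014) extended the methods of Wu (1995) and Wu and Tsai (2004) to both quantities in (1). Their main results, Theorems 1 and 2, give the convergence rates and the asymptotic normality of the estimates. The difficulty is that the cutoff is selected from all of $(0,\infty)^d$. Their proof, the only one known to us, has five parts:

- exact cumulant and covariance formulas;
- an upper bound for each coordinate of the cutoff, conditionally on the others;
- a lower bound for the cutoff, from a uniform strong law of Csörgő (1981);
- a comparison with the minimizer of a population score;
- cumulants of all orders, for the normal limit.

This paper proves the two theorems without these steps. Outside a suitable fixed cube, the squared modulus of the sample characteristic function is about $1/n$ on average, whereas cross-validation charges about $2/n$. We establish the required upper bound for all rectangles at once by Chebyshev's inequality (Lemma 3). A single comparison of scores then shows that the selected rectangle and the cube give almost the same estimate (Lemma 2). On the cube, the error is a centered sample mean plus a small remainder (Lemma 1), and the ordinary central limit theorem applies.

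Section 2.1 defines the estimates and Section 2.2 states the results. For completeness we include the information bound (Theorem 3), on which the limit theorems do not depend. All proofs are in Section 3.

## 2 The method

Several ingredients are borrowed. The reduction to a cube of side of order $n^{1/(2p)}$, the expansion on that cube, and the use of Chebyshev's inequality on geometric scales all occur in Wu et al. (2014). Uniform control of a cross-validation score over unrestricted multivariate bandwidths goes back to Stone (1984). That a penalty above the noise level limits the size of the selected model is a standard principle of model selection (Birgé and Massart 2007; Lerasle 2012). Passing from a geometric grid to all scales by monotonicity is familiar from Etemadi (1981).

What we add is a tail bound that factors over the coordinates, and so can be summed over rectangles of every size and shape. With it, only the weighted volume of the selected rectangle has to be controlled.

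### 2.1 The estimates

Write $t^r=\prod_jt_j^{r_j}$, $\|t\|=\max_j|t_j|$ and $c=(-1)^m(2\pi)^{-d}$. For $T\in(0,\infty)^d$ let $R(T)=\prod_j[-T_j,T_j]$. The characteristic function and its sample version are

$$\phi(t)=\mathrm Ee^{it\cdot X_1},\qquad \tilde\phi(t)=\frac1n\sum_{j=1}^ne^{it\cdot X_j}.$$

For smooth $f$,

$$\psi_r=c\int t^r|\phi(t)|^2\,dt,\tag{2}$$

which suggests the estimates

$$\tilde\psi_r(T)=c\int_{R(T)}t^r|\tilde\phi(t)|^2\,dt,\qquad \tilde{\boldsymbol\psi}_{2m}(T)=(\tilde\psi_{r(i)}(T))_{1\le i\le d^{2m}}.$$

We shall work with the two positive measures

$$\mu_r(A)=\int_A|t^r|\,dt,\qquad \nu_r(A)=n\int_A|t^r||\tilde\phi(t)|^2\,dt.$$

Since $\mu_r(R(T))=\prod_j2T_j^{r_j+1}/(r_j+1)$, the cross-validation score of Wu et al. (2014, Eq. (8)) is given by

$$n\,\mathrm{CV}_r(T)=\lambda_n\,\mu_r(R(T))-\nu_r(R(T)),\qquad \lambda_n=\frac{2n}{n+1}.\tag{3}$$

Let $\hat T_r$ minimize $\mathrm{CV}_r$, and let $\hat T_{2m}$ minimize $\sum_{|r|=2m}\mathrm{CV}_r$, both over $(0,\infty)^d$. Any measurable choice of minimizer is allowed. The adaptive estimates are $\tilde\psi_r(\hat T_r)$ and $\tilde{\boldsymbol\psi}_{2m}(\hat T_{2m})$.

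*Remark 1* Minimizers exist almost surely for $n\ge2$. Almost surely no two observations share a coordinate. Expanding $|\tilde\phi|^2$ and applying the Riemann–Lebesgue lemma along the longest side then gives $\nu_r(R(T))/\mu_r(R(T))\to1<\lambda_n$ as $\|T\|\to\infty$. So the scores are positive for large $\|T\|$. They are negative for small $\|T\|$, and they extend continuously by zero to the boundary of $(0,\infty)^d$.

### 2.2 Main theoretical results

**Condition (A)** *Equation (2) is valid for the multi-indices under consideration, and there are finite constants $p>m+d/2$ and $M$ such that*

$$|\phi(t)|\le M(1+\|t\|)^{-p},\qquad t\in\mathbb R^d.\tag{4}$$

*Remark 2* This is Condition (A) of Wu et al. (2014), whose $p_0$ is our $p$. They require $\prod_j|t_j|^{p_j}|\phi(t)|$ to be bounded whenever $p_j\ge0$ and $\sum_jp_j=p$. Taking each $p_j$ in turn equal to $p$, and using $|\phi|\le1$, gives (4). The converse holds because $\prod_j|t_j|^{p_j}\le\|t\|^p$.

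Define

$$b=(4M^2n)^{1/(2p)},\qquad \mathbf b=(b,\dots,b),\qquad B=R(\mathbf b),\qquad z_n=n^{-1+(2m+d)/(2p)}.$$

The cube $B$ is used only in the analysis. Put also

$$f_{r,n}(x)=c\int_Bt^r\phi(t)e^{-it\cdot x}\,dt,\qquad S_n(g)=\frac1n\sum_{j=1}^n\{g(X_j)-\mathrm Eg(X_1)\}.$$

The function $f_{r,n}$ is real, because $t^r$ is even and $\phi(-t)=\overline{\phi(t)}$. The first lemma treats the non-adaptive cutoff $\mathbf b$, and the second compares it with the adaptive ones.

**Lemma 1** *Under Condition (A), $\tilde\psi_r(\mathbf b)-\psi_r=2S_n(f_{r,n})+O_p(z_n)$.*

**Lemma 2** *Let $\mathcal I$ be a nonempty set of multi-indices of order $2m$, and let $\hat T$ minimize $\sum_{r\in\mathcal I}\mathrm{CV}_r$. Under Condition (A), $\tilde\psi_r(\hat T)-\tilde\psi_r(\mathbf b)=O_p(z_n)$ for every $r\in\mathcal I$.*

These lemmas yield Theorems 1 and 2 of Wu et al. (2014), without the factor $\log^dn$ that appears there when $p=2m+d$.

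**Theorem 1** *Let $d\ge1$ and $|r|=2m$, and suppose that Condition (A) holds for $r$.*

(i) *If $p\le2m+d$, then $\tilde\psi_r(\hat T_r)-\psi_r=O_p(n^{-1+(2m+d)/(2p)})$.*

(ii) *If $p>2m+d$, then $n^{1/2}\{\tilde\psi_r(\hat T_r)-\psi_r\}$ converges in distribution to $N(0,4\operatorname{Var}f_r(X_1))$.*

**Theorem 2** *Let $d\ge1$, and suppose that Condition (A) holds for all $r$ of order $2m$.*

(i) *If $p\le2m+d$, then $\|\tilde{\boldsymbol\psi}_{2m}(\hat T_{2m})-\boldsymbol\psi_{2m}\|=O_p(n^{-1+(2m+d)/(2p)})$.*

(ii) *If $p>2m+d$, then $n^{1/2}\{\tilde{\boldsymbol\psi}_{2m}(\hat T_{2m})-\boldsymbol\psi_{2m}\}$ converges in distribution to $N(0,4\Sigma)$, where $\Sigma$ is the covariance matrix of $(f_{r(i)}(X_1))_{1\le i\le d^{2m}}$.*

The limiting variances are information bounds. For a single $\psi_r$, the next statement is Theorem 3 of Wu et al. (2014), which extends Bickel and Ritov (1988).

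**Theorem 3** *Fix $p>2m+d$. Let $\mathcal F$ be the class of densities that satisfy Condition (A), for all $r$ of order $2m$, with this $p$ and some $M$. For $f\in\mathcal F$ put $H_n(a)=\{g\in\mathcal F:\int(\sqrt g-\sqrt f)^2\le a^2/n\}$. For every linear combination $\Psi=\sum_iv_i\psi_{r(i)}$,*

$$\lim_{a\to\infty}\liminf_{n\to\infty}\,\inf_{\hat\Psi}\sup_{g\in H_n(a)}n\,\mathrm E_g\{\hat\Psi-\Psi(g)\}^2\ge4\sum_{i,j}v_iv_j\Sigma_{ij},$$

*where the infimum is over all estimates.*

*Remark 3* We neither use nor reprove the coordinatewise bounds on the cutoff in Lemma 2 of Wu et al. (2014). In their Eqs. (46)–(51), Chebyshev's inequality is applied conditionally on $d-1$ coordinates of the selected cutoff, with moments computed for an unconditioned sample. Those coordinates depend on the sample, so for $d\ge2$ this step needs further justification. The question does not arise below, where moments are computed only for non-random sets.

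## 3 Proofs

Condition (A) is in force, $n\ge3$, and $C$ denotes constants depending only on $d,m,p,M$. The choice of $b$ ensures that

$$n|\phi(t)|^2\le\tfrac14\qquad\text{for }t\notin B,\tag{5}$$

and that each of $n^{-1}b^{2m+d}$, $n^{-1/2}b^{2m+d-p}$ and $b^{2m+d-2p}$ is a constant multiple of $z_n$. Since $\tilde\phi(t)$ is an average of independent variables of modulus one,

$$\mathrm E|\tilde\phi(t)|^2-|\phi(t)|^2=\mathrm E|\tilde\phi(t)-\phi(t)|^2\le1/n.\tag{6}$$

**Lemma 3** *For $|r|=2m$,*

$$D_r:=\sup_{T\in(0,\infty)^d}\Big\{\nu_r(R(T)\setminus B)-\tfrac74\mu_r(R(T))\Big\}=O_p(1).$$

*Proof of Lemma 3* Fix $T$, and write $A=R(T)\setminus B$ and $V=\mu_r(R(T))$. By (5) and (6), $\mathrm E\nu_r(A)\le\frac54V$.

To bound the variance, let $K(x)=\int_A|t^r|e^{it\cdot x}dt$, which is real and even because $A=-A$. With $K_{jl}=K(X_j-X_l)$,

$$\nu_r(A)=K(0)+\frac2n\sum_{j<l}K_{jl}.$$

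We count covariances as for any $U$-statistic (Hoeffding 1948). Terms with no common index are independent, and each of the $\binom n2$ terms shares exactly one index with $2(n-2)$ others. Hence

$$\begin{aligned}\operatorname{Var}\nu_r(A)&\le2\,\mathrm EK_{12}^2+4n\,|\mathrm EK_{12}K_{13}|\\&\le\int_A\int_A|s^rt^r|\Big\{2|\phi(s-t)|^2+4n|\phi(s-t)\phi(s)\phi(t)|\Big\}\,ds\,dt\\&\le3(T^r)^2\int_{R(T)}\int_{R(T)}|\phi(s-t)|\,ds\,dt,\end{aligned}$$

where the last line uses (5). Since $p>d/2$, (4) gives $|\phi(u)|\le M\prod_j(1+|u_j|)^{-1/2}$. Also $\int_{-2\tau}^{2\tau}(1+|y|)^{-1/2}dy\le8\tau(1+\tau)^{-1/2}$ for $\tau>0$. Therefore

$$\operatorname{Var}\nu_r(A)\le CV^2\prod_{j=1}^d(1+T_j)^{-1/2}.$$

Let $L>0$ and $\varepsilon=1/(8m+4)$, so that $\varepsilon\le\varepsilon(r_j+1)\le\frac14$ for all $j$. Chebyshev's inequality and the bound $\{V/(V+L)\}^2\le(V/L)^\varepsilon$ give

$$P\Big[\nu_r(A)>\tfrac32V+L\Big]\le C\Big(\frac VL\Big)^{\varepsilon}\prod_{j=1}^d(1+T_j)^{-1/2}\le CL^{-\varepsilon}\prod_{j=1}^d\min(T_j,T_j^{-1})^{\varepsilon}.\tag{7}$$

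Define $q>1$ by $q^{2m+d}=7/6$, and sum (7) over the grid of points $(q^{k_1},\dots,q^{k_d})$ with $k_j\in\mathbb Z$. The probability that the event in (7) occurs at some grid point is at most

$$CL^{-\varepsilon}\Big(\sum_{k\in\mathbb Z}q^{-\varepsilon|k|}\Big)^d\le CL^{-\varepsilon}.$$

Suppose that it occurs at none. Given any $T$, choose a grid point $T'$ with $T_j\le T_j'\le qT_j$ for all $j$. Then

$$\nu_r(R(T)\setminus B)\le\nu_r(R(T')\setminus B)\le\tfrac32\mu_r(R(qT))+L=\tfrac74\mu_r(R(T))+L.$$

Thus $P[D_r>L]\le CL^{-\varepsilon}$ for every $n\ge3$. Letting $T\to0$ shows that $D_r\ge0$. □

*Proof of Lemma 1* Put $\Delta=\tilde\phi-\phi$. From $|\tilde\phi|^2=|\phi|^2+2\operatorname{Re}(\phi\bar\Delta)+|\Delta|^2$ and (2),

$$\tilde\psi_r(\mathbf b)-\psi_r=2S_n(f_{r,n})+c\int_Bt^r|\Delta(t)|^2\,dt-c\int_{\mathbb R^d\setminus B}t^r|\phi(t)|^2\,dt.$$

By (6), the first integral has expected absolute value at most $\mu_r(B)/n\le Cz_n$. By (4) and $2p>2m+d$, the second has absolute value at most $Cb^{2m+d-2p}\le Cz_n$. □

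*Proof of Lemma 2* Let $\mu$, $\nu$ and $D$ be the sums of $\mu_r$, $\nu_r$ and $D_r$ over $r\in\mathcal I$, and let $\hat R=R(\hat T)$. The score at $\hat T$ is at most the score at $\mathbf b$. Using (3), cancelling $\nu(\hat R\cap B)$, and then using the definition of $D$, we obtain

$$\nu(B\setminus\hat R)+\lambda_n\mu(\hat R)\ \le\ \nu(\hat R\setminus B)+\lambda_n\mu(B)\ \le\ \tfrac74\mu(\hat R)+D+2\mu(B).\tag{8}$$

By Lemma 3 and $nz_n\ge1$, we have $D+2\mu(B)=O_p(nz_n)$. Since $\lambda_n\to2>\frac74$, the two ends of (8) give $\mu(\hat R)=O_p(nz_n)$. So the right side of (8) is $O_p(nz_n)$, and it bounds both $\nu(B\setminus\hat R)$ and $\nu(\hat R\setminus B)$. Hence, for $r\in\mathcal I$,

$$|\tilde\psi_r(\hat T)-\tilde\psi_r(\mathbf b)|\le n^{-1}\{\nu(B\setminus\hat R)+\nu(\hat R\setminus B)\}=O_p(z_n).\qquad\square$$

*Proof of Theorems 1 and 2* Take $\mathcal I=\{r\}$ for Theorem 1 and $\mathcal I=\{r:|r|=2m\}$ for Theorem 2. By Lemmas 1 and 2,

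$$\tilde\psi_r(\hat T)-\psi_r=2S_n(f_{r,n})+O_p(z_n),\qquad r\in\mathcal I.\tag{9}$$

In each of the three cases below we use $\mathrm ES_n(g)^2\le n^{-1}\mathrm Eg(X_1)^2$.

If $p<2m+d$, then $\sup|f_{r,n}|\le C\int_B\|t\|^{2m-p}dt\le Cb^{2m+d-p}$. Hence $S_n(f_{r,n})=O_p(z_n)$.

If $p=2m+d$, then both $|\phi(t)|$ and $|t^r\phi(t)|$ are at most $Mw(t)$, where $w(t)=(1+\|t\|)^{-d}$. The arithmetic–geometric mean inequality $3xyz\le(xy)^{3/2}+(yz)^{3/2}+(zx)^{3/2}$ gives

$$\mathrm Ef_{r,n}(X_1)^2\le C\iint w(s)w(t)w(s-t)\,ds\,dt\le C\Big(\int w^{3/2}\Big)^2<\infty.$$

Hence $S_n(f_{r,n})=O_p(n^{-1/2})=O_p(z_n)$. This proves (i) in both theorems.

If $p>2m+d$, then $z_n=o(n^{-1/2})$ and $(1+\|t\|)^{2m}\phi(t)$ is integrable. By Fourier inversion,

$$f_r(x)=c\int t^r\phi(t)e^{-it\cdot x}\,dt.\tag{10}$$

So $f_r$ is bounded and $f_{r,n}\to f_r$ uniformly. Thus $S_n(f_{r,n}-f_r)=o_p(n^{-1/2})$, and (9) becomes

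$$n^{1/2}\{\tilde\psi_r(\hat T)-\psi_r\}=\frac2{\sqrt n}\sum_{j=1}^n\{f_r(X_j)-\psi_r\}+o_p(1),\qquad r\in\mathcal I.$$

The central limit theorem for independent, identically distributed bounded vectors gives (ii) in both theorems. □

*Proof of Theorem 3* We use the method of Gill and Levit (1995). Let $F=\sum_iv_if_{r(i)}$. Let $h$ be a real trigonometric polynomial, with arbitrary frequencies, such that $\int hf=0$ and $\int h^2f=1$. Put $g_\theta=(1+\theta h)f$ for $|\theta|\le\delta=an^{-1/2}$, with $n$ so large that $\delta\sup|h|\le\frac12$.

The characteristic function of $g_\theta$ is a finite linear combination of translates of $\phi$. So $g_\theta$ satisfies (4) with some constant, hence (10), and hence (2) by Fubini's theorem. As $|\sqrt{1+y}-1|\le|y|$, we get $g_\theta\in H_n(a)$. By (2) and (10), $Q(\theta)=\Psi(g_\theta)$ is a polynomial of degree at most two with $Q'(0)=2\int Fhf$. The Fisher information $I(\theta)=\int h^2f/(1+\theta h)$ tends to 1 as $\theta\to0$.

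The likelihood ratios of this model are positive, bounded and smooth in $\theta$. For a smooth prior density $\rho$ on $[-\delta,\delta]$ that vanishes at the endpoints, the van Trees inequality (Gill and Levit 1995) states that every estimate satisfies

$$\int\mathrm E_{g_\theta}\{\hat\Psi-Q(\theta)\}^2\rho(\theta)\,d\theta\ge\frac{(\int Q'\rho)^2}{n\int I\rho+\int(\rho')^2/\rho}.$$

Take $\rho(\theta)=\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$, for which $\int(\rho')^2/\rho=\pi^2n/a^2$. Letting $n\to\infty$ and then $a\to\infty$ shows that the left side in Theorem 3 is at least $4(\int Fhf)^2$.

Finally, trigonometric polynomials are dense in $L^2(f\,dx)$: if $u$ is orthogonal to all of them, then $uf$ has zero Fourier transform. The supremum of $(\int Fhf)^2$ over $h$ is therefore $\operatorname{Var}F(X_1)=\sum_{i,j}v_iv_j\Sigma_{ij}$. □
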